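# THE COMPLEXITY OF BAYESIAN NETWORK REASONING WITH MULTIPLE SOFT EVIDENCES

Claude

*Autonomous unpublished manuscript*

Updating a Bayesian network (BN) on consistent soft evidences means finding the distribution that has the prescribed marginals and is closest to the prior in I-divergence. We determine the worst-case complexity of deciding whether an event has updated probability at most $\alpha$ or at least $\beta$. When the evidences are themselves described by networks, and so may cover many variables, the problem is PSPACE-complete for two evidences and EXP-complete for three or more. Both lower bounds hold with $\beta-\alpha$ constant, for tree-structured priors (with zero entries and one many-valued node), and for evidences that only declare a block of variables to be independent fair bits. For strictly positive priors, constant $\beta-\alpha$, and a fixed pattern of overlap among such network evidences, we prove a dichotomy: acyclic patterns are in PSPACE, and every cyclic pattern is EXP-complete, even with a uniform prior. When the evidences are explicit tables and the thresholds may be exponentially small, the problem is $\mathrm{P^{PP}}$-complete, even for $\beta=2\alpha$.

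Keywords: Bayesian networks; soft evidence; I-projection; maximum entropy; computational complexity.

## 1. Introduction

This paper asks whether a BN can absorb soft evidences as cheaply as it absorbs ordinary ones. A *hard evidence* fixes the value of a variable, and a *virtual evidence* multiplies the distribution by a likelihood. A *soft evidence* prescribes the distribution of a set of variables. Several soft evidences must hold simultaneously, and the accepted answer is the I-projection of the prior onto the distributions that satisfy them all.

Peng, Zhang and Pan [18] compute this answer by their algorithm BN-IPFP, which runs the iterative proportional fitting procedure (IPFP) through the virtual evidence interface of an ordinary inference engine. They build on Chan and Darwiche [6] and on Valtorta, Kim and Vomlel [25]. They prove convergence, but give no bound on the number of iterations. Their space bound is also exponential in the number of variables in one evidence. This matters in one of their motivating situations, where a network passes to another its distribution over their shared variables. That distribution has a short description, namely the sending network, so one might hope to avoid the exponential cost.

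Related work gives partial answers. Inference with hard evidence is PP-complete [15], and takes polynomial time on trees [17]. For explicit marginals, Tatti [23] showed that maximum entropy queries are PP-hard, and Bresler, Gamarnik and Shah [4] showed that fitting the parameters is intractable. Singh and Vishnoi [19] and Straszak and Vishnoi [21] reduced maximum entropy computations to counting, under conditions on the marginal polytope. For marginals of exponential size, Taşkesen *et al.* [22] proved that optimal transport from a product distribution is #P-hard at high precision. We know of no earlier completeness theorem for soft evidential update.

Our results are as follows.

1. With any number of evidences given by tables, the problem is $\mathrm{P^{PP}}$-complete. It remains so when a probability, possibly exponentially small, is wanted only within a factor of two.
2. With two evidences given by networks, it is PSPACE-complete.
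3. With three or more such evidences, it is EXP-complete. The lower bounds in (2) and (3) hold on trees, with uniform evidences and constant additive error. Thus three soft evidences provably cannot be absorbed in deterministic polynomial time, even on trees.
4. With a strictly positive prior, constant additive error and a fixed pattern of overlap among network evidences, the problem is in PSPACE if the pattern is acyclic and EXP-complete otherwise.

Succinct descriptions are known to raise complexity in general [16]. Here the descriptions are very weak, since the prior or the evidences are trees, and the answer has to appear in a constant fraction of the probability mass. Our reductions adapt ideas of Barrington [2], Cai and Furst [5], Hertrampf *et al.* [12], Karp [13], Kilian [14], and De Loera and Onn [9], as indicated where they are used. The closest relative of (4) is the dichotomy of Atserias and Kolaitis [1] for the consistency of explicit integer tables. The role of acyclicity goes back to Vorob'ev [26].

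Section 2 defines the problem. Section 3 treats tables, Sec. 4 treats evidences given by networks, and Sec. 5 treats overlap patterns. Section 6 concludes. Proofs are given in the Appendix.

## 2. Preliminaries

We write $X$ for the variables of the prior BN, $\mathbf X$ for the set of their instantiations, and $P$ for the prior distribution. The evidences are distributions $R_j$ on blocks $Y^j\subseteq X$, $j=1,\dots,m$. As in Ref. 18, $I(Q\|P)$ is the I-divergence and $\delta(Q,Q')=\sum_x|Q(x)-Q'(x)|$. A *tree* is a BN in which every node has at most one parent.

### 2.1. *The update problem*

Let
$$\mathbf S=\{Q\ll P:\ Q(Y^j)=R_j\text{ for all }j\},\qquad Q^*=\arg\min_{Q\in\mathbf S}I(Q\|P).$$
When $\mathbf S\neq\emptyset$, the distribution $Q^*$ is unique and is the limit of IPFP [8].

An evidence is *given by a table* if all its probabilities are listed. It is *given by a network* if it is the marginal on $Y^j$ of another BN. All table entries are rationals written in binary.

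**Definition 1.** An instance of SOFT-UPDATE consists of a prior BN, evidences, an event $A$ described by a Boolean circuit, and rationals $\alpha<\beta$. It is promised that $\mathbf S\ne\emptyset$ and that either $Q^*(A)\le\alpha$ or $Q^*(A)\ge\beta$. The task is to decide which. We call $\beta-\alpha$ the *gap*.

The problem is *complete* for a class if an algorithm of that class decides all instances meeting the promise, and every language in the class reduces to such instances in polynomial time. We use the classes
$$\mathrm{PP}\subseteq\mathrm{P^{PP}}=\mathrm{P^{\#P}}\subseteq\mathrm{PSPACE}\subseteq\mathrm{EXP}.$$

Let $s$ be the input length and $L=2s$. Then $|\mathbf X|\le2^s$, and every nonzero $P(x)$ is at least $2^{-s}$. In particular $I(Q\|P)\le L$ for all $Q\ll P$.

### 2.2. *Virtual evidences*

Let $d$ be the total number of instantiations of the blocks. A vector $\theta=(\theta_j(y^j))\in\mathbb R^d$ of log-likelihoods specifies $m$ virtual evidences. Put
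$$Q_\theta(x)=\frac{P(x)\exp\sum_j\theta_j(y^j)}{Z(\theta)},\qquad f(\theta)=\ln Z(\theta)-\sum_jE_{R_j}\theta_j,$$
where $Z(\theta)$ normalizes. The function $f$ is convex, and substitution gives
$$I(Q^*\|Q_\theta)=I(Q^*\|P)+f(\theta).\tag{1}$$
By Pinsker's inequality, an I-divergence of at most $\eta$ changes the probability of any event by at most $\sqrt{\eta/2}$. So it suffices to minimize $f$ approximately. The next lemma bounds the likelihoods needed; see Ref. 21 for related bounds. Write $e(Q)=\sum_j\delta(Q(Y^j),R_j)$.

**Lemma 1.** *Let $\mathbf S\neq\emptyset$. Suppose that for every $Q\ll P$ some $Q'\in\mathbf S$ has $\delta(Q,Q')\le\kappa\,e(Q)$. Then for $0<\eta<1$, some $\theta$ with $\|\theta\|_\infty\le B=9\kappa L^3/\eta^2$ satisfies $I(Q^*\|Q_\theta)\le\eta$. The hypothesis always holds with $\kappa=d!$.*

## 3. Evidences Given by Tables

We begin with the input format of BN-IPFP.

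**Theorem 1.** *SOFT-UPDATE with any number of evidences given by tables is $\mathrm{P^{PP}}$-complete. It is hard with $\beta=2\alpha$, where $\alpha$ may be exponentially small, in each of the following cases:*

*(a) every evidence concerns a single binary variable;*

*(b) the prior is uniform, and every evidence concerns at most three variables with at most five states each.*

With hard or virtual evidence the corresponding problem is in PP. For $\beta=2\alpha$ it even lies in the polynomial hierarchy, by approximate counting [20]. Since $\mathrm{P^{PP}}$ contains that hierarchy [24], soft evidence is strictly harder to approximate unless the hierarchy collapses. Case (b) is classical maximum entropy inference from small marginals.

The additional power comes from the conversion of soft evidences into virtual ones. The likelihood that fits one evidence is the reciprocal of a weighted count. Later evidences can use it as a weight, so a single update performs a whole adaptive sequence of counting operations.

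## 4. Evidences Given by Networks

### 4.1. *Cube networks*

The lower bounds of this section use one simple family of trees.

**Definition 2.** Fix $m$ and $n$. A *rule* $h$ consists of a set $I_h\subseteq\{1,\dots,n\}$ and $m$ patterns in $\{0,1\}^{I_h}$. Each assignment $z$ to the other coordinates gives a *cell* $(h,z)$. The $j$th *string* of this cell agrees with the $j$th pattern on $I_h$ and with $z$ elsewhere.

The *cube network* of a list of rules has a root $H$, which chooses rule $h$ with probability proportional to $2^{n-|I_h|}$. The root has children $Z_1,\dots,Z_n$ with values in $\{0,1\}^m$. If $i\in I_H$, then $Z_i$ lists the $i$th bits of the patterns. Otherwise $Z_i$ is all zeros or all ones, with equal probability. The leaf $Y^j_i$ copies the $j$th bit of $Z_i$.

This is a tree of depth two. Its distribution is uniform on the cells, and $Y^j=(Y^j_1,\dots,Y^j_n)$ is the $j$th string of the chosen cell.

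We take every $R_j$ to be uniform. Then $Q\in\mathbf S$ exactly when $2^nQ$ is a *perfect weighting*: a nonnegative weighting of the cells in which, for each $j$ and $y$, the cells with $j$th string $y$ have total weight one. Among these distributions, $Q^*$ has maximum entropy.

### 4.2. *One and two evidences*

One evidence is easy when both networks are trees. By Jeffrey's rule, we can sample $Q^*$ by drawing $y$ from $R_1$ and then drawing $x$ from $P(\cdot\mid y)$. This decides instances with constant gap in randomized polynomial time. With two evidences, a small discrepancy can travel a long way.

**Example 1.** Let $Y^1$ be uniform on $\{1,\dots,N\}$. Let $Y^2$ equal $Y^1$ or $Y^1+1$ with equal probability, except that $Y^2=N$ when $Y^1=N$. Require both variables to be uniform.

The value $Y^2=1$ forces all the mass of $Y^1=1$ onto $(1,1)$. By induction, $Q^*$ is uniform on the diagonal, so $\delta(P,Q^*)=(N-1)/N$. Yet moving mass $1/(2N)$ from $(N,N)$ to $(N,1)$ satisfies both evidences at distance $1/N$. Hence IPFP does not minimize total variation, contrary to Theorem 5 of Ref. 18.

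A cube network can contain an exponentially long chain of this kind, and the chain can carry out a computation.

**Theorem 2.** *SOFT-UPDATE with two evidences given by networks is PSPACE-complete. It is hard for cube networks with uniform evidences, $\alpha=0$, $\beta=1/4$, and an event depending only on the root.*

The upper bound permits arbitrary networks, zero probabilities, overlapping blocks and exponentially small gaps. It replaces IPFP by a parallel algorithm for bipartite matching.

### 4.3. *Three evidences*

**Theorem 3.** *SOFT-UPDATE with evidences given by networks is in EXP for any number of evidences, and is EXP-complete for three. It is hard for cube networks with three uniform evidences, $\alpha=0$, $\beta=1/2$, and an event depending only on the root. In the hard instances, $\mathbf S$ contains exactly one distribution.*

By the time hierarchy theorem, there is an $\varepsilon>0$ such that no deterministic algorithm solves these instances in time $O(2^{s^\varepsilon})$. This conclusion uses no unproved assumption.

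Since $\mathbf S$ is a single point, the bound does not depend on the choice of I-divergence. It holds for every update rule that satisfies consistent evidences and keeps impossible events impossible. This includes methods for inconsistent evidence, such as SMOOTH [18], that reduce to IPFP on consistent input.

## 5. Overlapping Evidences

The hard priors of Sec. 4 contain zeros. For strictly positive priors, the decisive feature is how the blocks overlap.

**Definition 3.** Let $\mathcal H$ be a hypergraph with edges $F_1,\dots,F_m$. An instance has *pattern* $\mathcal H$ if there are disjoint groups of variables $X^v$, one for each vertex $v$, with $Y^j=\bigcup_{v\in F_j}X^v$. The hypergraph is *acyclic* if its edges can be ordered so that, for each $j>1$, the set $F_j\cap(F_1\cup\dots\cup F_{j-1})$ lies in one earlier edge. Otherwise it is *cyclic*.

**Theorem 4.** *Fix $\mathcal H$. Consider instances with pattern $\mathcal H$, a strictly positive prior, evidences given by networks, and gap at least a fixed constant in $(0,1/6]$.*

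*(a) If $\mathcal H$ is acyclic, SOFT-UPDATE is in PSPACE. If in addition the prior is uniform and the evidence networks are trees, it is solvable in randomized polynomial time.*

*(b) If $\mathcal H$ is cyclic, SOFT-UPDATE is EXP-complete. It is hard with a uniform prior, evidence networks that are trees, and an event that has the same probability under every member of $\mathbf S$.*

For example, suppose three agents hold mutually consistent tree models on the groups $(U,V)$, $(V,W)$ and $(U,W)$. Any two models can be merged and sampled in polynomial time. Merging all three is EXP-hard, whichever common extension one prefers.

## 6. Conclusions

Soft evidences can be represented, to any accuracy, by virtual ones, but finding that representation can be much harder than using it. For tables the problem is complete for $\mathrm{P^{PP}}$. For evidences given by networks it is complete for PSPACE with two evidences and for EXP with three, already on trees. For positive priors and constant gap, the cyclic patterns are the ones that attain EXP, unless PSPACE = EXP.

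These are worst-case results for evidences that must be met exactly. Every hard instance has zero entries in the prior or in the evidences. We have not given a matching lower bound for Theorem 4(a), and we have not treated comparison with a threshold when no gap is promised. Two evidences with a positive prior and constant gap form a natural case for further study.

## Appendix

We use the following continuity bound. If $Q,Q'\ll P$ and $\delta(Q,Q')\le t\le1$, then
$$|I(Q\|P)-I(Q'\|P)|\le Lt+2\sqrt t\le3L\sqrt t.\tag{A-1}$$
Indeed, Fano's inequality applied to a maximal coupling bounds the difference of entropies by $st+2\sqrt t$. The expectations of $-\ln P$ differ by at most $st$.

### Proof of Lemma 1.

The Gibbs variational formula and the minimax theorem give
$$\min_{\|\theta\|_\infty\le B}f(\theta)=-\min_{Q\ll P}\big[I(Q\|P)+B\,e(Q)\big].$$
Let $Q$ attain the right-hand minimum. Comparison with $Q^*$ gives $e(Q)\le L/B$. Hence some $Q'\in\mathbf S$ has $\delta(Q,Q')\le\eta^2/(9L^2)$. By (A-1),
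$$I(Q\|P)\ge I(Q'\|P)-\eta\ge I(Q^*\|P)-\eta.$$
The first claim now follows from (1).

For the second claim, let $M$ be the zero-one matrix, with $d$ rows, that computes the block marginals. Put $u=Q^*-Q$. Consider the polyhedron of vectors $w$ with $Mw=Mu$ such that each $w_x$ is zero or has the sign of $u_x$. It is pointed and contains $u$. So $u=w+w'$, where $w$ is a convex combination of vertices and $w'$ obeys the same sign conditions.

Then $Q+w$ lies coordinatewise between $Q$ and $Q^*$, and it belongs to $\mathbf S$. Each vertex solves a nonsingular zero-one system of order at most $d$. Cramer's rule gives $\|w\|_1\le d!\,\|Mu\|_1=d!\,e(Q)$. □

### Proof of Theorem 1.

*(1) Upper bound.* Take $\eta=(\beta-\alpha)^2/100$. Since $d\le s$, the number $B$ of Lemma 1 has polynomially many bits. The ellipsoid method minimizes a convex function over a box to accuracy $\eta$, given an approximate evaluation oracle, in time polynomial in the dimension and in the bit lengths of $B$ and $\eta$ (Ref. 11, Theorem 4.3.13).

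To evaluate $f(\theta)$, first find $\mu=\max_{P(x)>0}\sum_j\theta_j(y^j)$ by binary search with an NP oracle. The sum
$$\sum_xP(x)\exp\Big(\sum_j\theta_j(y^j)-\mu\Big)$$
lies in $[2^{-s},1]$. Round its terms to polynomially many bits and add them with a #P call. The same method evaluates $Q_\theta(A)$. Equation (1) and Pinsker's inequality then decide the instance.

*(2) Programs.* A *program* is a list of functions
$$G_k(\lambda)=c_k\,E_u\prod_{i<k}\lambda_i^{e_{ki}(u)},\qquad k=1,\dots,M.$$
Here $c_k>0$ is rational, $u$ is a string of fair bits, and the $e_{ki}$ are Boolean circuits. Fix a rational $0<\rho\le1/4$.

Build a BN with the bits $u$ and an independent root $H\in\{0,\dots,M\}$. State $0$ has weight $1$, and state $k\geq1$ has weight $\rho^kc_k$. Using deterministic nodes, define $E_i$ to be $0$ if $H<i$, to be $1$ if $H=i$, and to be $e_{Hi}(u)$ if $H>i$. The evidences are $R_i(E_i=1)=\rho^i$.

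Keep the prior conditionals given $H$, and solve successively for $q_M,\dots,q_1$ from
$$q_i=\rho^i-\sum_{k>i}q_kP(E_i=1\mid H=k).$$
This gives $(1-2\rho)\rho^i\le q_i\le\rho^i$ and $q_0=1-\sum_{i\ge1}q_i\ge1-2\rho$. Thus $\mathbf S$ has a member with the same support as $P$. Consequently $Q^*\propto P\prod_i\lambda_i^{E_i}$ for some positive numbers $\lambda_i$ [8].

The same bounds hold for the probabilities $Q^*(H=i)$. This is because $H=i$ implies $E_i=1$, which implies $H\ge i$. Since $Q^*(H=k)/Q^*(H=0)=\rho^k\lambda_kG_k(\lambda)$, we obtain
$$e^{-4\rho}\le\lambda_kG_k(\lambda)\le e^{4\rho}.\tag{A-2}$$

So instruction $k$ stores approximately $1/G_k$ in the register $\lambda_k$. A second instruction inverts this and stores $G_k$. We therefore have constants, copies, products and quotients. We also have $1+3w=4E\,w^{u_1\vee u_2}$ and $3+w=4E\,w^{u_1\wedge u_2}$. An $r$th power is a product of $r$ copies.

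*(3) Simulating the oracle machine.* Consider a polynomial-time machine making $T$ majority-satisfiability queries. We may assume that its output is its last answer. There are polynomial-size circuits $C_t(b,w)$, with $w\in\{0,1\}^n$ and $n\ge1$, such that after answers $b=(b_1,\dots,b_{t-1})$ the next answer is $1$ exactly when $\Pr_w[C_t(b,w)=1]>1/2$.

Let $a_t$ be the true answers and $p_t$ the corresponding probabilities. Put $\bar p=1/2+2^{-n-1}$, so that $|p_t-\bar p|\ge2^{-n-1}$. Put $r=n+T+5$. For $t=1,\dots,T$, perform the assignments
$$x\leftarrow\frac{E_{b,w}\,2^{C_t(b,w)}\prod_{i<t}z_i^{b_i}}{(1+\bar p)\,E_b\prod_{i<t}z_i^{b_i}},\qquad x\leftarrow\frac{1+3x^8}{3+x^8}\ \ (n+5\text{ times}),\qquad z_t\leftarrow x^r,$$
using fresh registers each time. Each assignment takes $O(r)$ instructions. By (A-2), its logarithmic error, relative to the actual contents of its arguments, is $O(r\rho)$. Choose $\rho$, with polynomially many bits, so that this error is at most $2^{-n-5}$.

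We claim that $z_t\ge2^{r-1}$ if $a_t=1$, and $z_t\le2^{1-r}$ if $a_t=0$. Assume this for smaller indices. The weights $\prod z_i^{b_i}$ then give wrong histories $b$ total probability at most $T2^{1-r}\le2^{-n-2}$. The first assignment therefore has ideal value $(1+p)/(1+\bar p)$ with $|p-p_t|\le2^{-n-2}$.

Put $\xi=(x-1)/(x+1)=\tanh(\tfrac12\ln x)$. The error of an assignment changes $\xi$ by at most $2^{-n-6}$. After the first assignment, $\xi$ thus has the sign of $p_t-\bar p$, and $|\xi|\ge2^{-n-5}$.

The repeated assignment ideally maps $\xi$ to $\frac12\tanh(8\operatorname{artanh}\xi)$. This map is odd, and is at least $\min(3\xi,3/8)$ for $\xi\ge0$. Including the error, the sign is preserved and the new modulus is at least $\min(2|\xi|,1/3)$. After $n+5$ repetitions, $x\ge2$ if $a_t=1$ and $x\le1/2$ otherwise. The claim follows.

End the program with $G_M=E\,z_T^{u_1}$, and let $A$ be the event $H=M$, $u_1=1$. Then
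$$Q^*(A)=\rho^M\frac{z_T}{1+z_T}.$$
This is at least $\frac23\rho^M$ on acceptance and at most $\frac13\rho^M$ on rejection, which proves (a).

*(4) A uniform prior.* Scale the weights of $H$ to integers. Then $H$ can be computed from a uniform binary integer that is smaller than their sum. Take a circuit computing this range test, the $E_i$, and $A$. Write its gates, and the requirement that the test succeeds, as constraints on at most three Boolean variables each. The update above now amounts to maximizing entropy on the solutions of these constraints, subject to the $R_i$.

We enforce the constraints by tables, randomizing in the manner of Kilian [14]. Replace each variable other than the $E_i$ by two bits whose sum modulo two is its value. Each constraint now involves at most six bits. By Barrington's theorem [2], it has a word $\gamma_1(v_1)\cdots\gamma_\ell(v_\ell)$ over the symmetric group $S_5$, of bounded length $\ell\geq2$, in which each letter depends on one bit $v_k$. The product is the identity if the constraint holds, and a 5-cycle otherwise.

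For each constraint, add variables $D_0,\dots,D_{\ell-1}\in\{1,\dots,5\}$, and put $D_\ell=D_0$. Prescribe the following table on $(D_{k-1},v_k,D_k)$:

- $v_k$ is fair, or has law $R_i$ if it is $E_i$;
- $D_{k-1}$ is uniform and independent of $v_k$;
- $D_k$ is the image of $D_{k-1}$ under $\gamma_k(v_k)$.

Keep the evidences $R_i$ as well.

A 5-cycle has no fixed point, so every distribution satisfying these tables is supported on solutions. Each solution has the same number of extensions, obtained by choosing freely one bit of each pair and each $D_0$. Extending uniformly any distribution on solutions that satisfies the $R_i$ satisfies all the tables. Hence the maximum entropy distribution is the uniform extension of the previous one, and the probability of $A$ is unchanged. This proves (b). □

### Proof of Theorem 2.

*(1) Upper bound.* Let $K(a,b)=P(Y^1=a,Y^2=b)$. By the chain rule, $Q^*(x)=q^*(a,b)P(x\mid a,b)$, where $q^*$ minimizes $I(q\|K)$ over the couplings of $R_1$ and $R_2$.

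Take $\eta=(\beta-\alpha)^2/100$. Choose an integer $N\ge9L^22^s/\eta^2$, with polynomially many bits, that is divisible by the product of all denominators in the input. Then all $NR_j(y)$ are integers. By integrality of network flows, there is a coupling $q'$ with each $Nq'(a,b)$ equal to $Nq^*(a,b)$ rounded up or down. Thus $\delta(q',q^*)\le2^s/N$, and (A-1) gives $I(q'\|K)\le I(q^*\|K)+\eta$.

For $K(a,b)>0$, put $g_{ab}(t)=t\ln(t/K(a,b))$. Form a bipartite graph with $NR_1(a)$ copies of each $a$ on the left and $NR_2(b)$ copies of each $b$ on the right. For each pair with $K(a,b)>0$ and each $k=1,\dots,N$, add a right vertex $u$ and a left vertex $v$. Join $v$ to $u$ and to all copies of $b$ at cost zero. Join $u$ to all copies of $a$ at cost
$$g_{ab}(k/N)-g_{ab}((k-1)/N).$$

In a perfect matching, each pair $u,v$ is either matched together or carries mass $1/N$ from $a$ to $b$. So the matching defines a coupling $q$. By convexity of $g_{ab}$, its cost is at least $I(q\|K)$. The coupling $q'$ is realized at cost exactly $I(q'\|K)$ by using the smallest indices $k$.

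Approximate the costs of the edges from $u$ to copies of $a$ by multiples of $\eta/N$, with error at most $\eta/N$. Every perfect matching uses $N$ such edges. A minimum matching for the rounded costs therefore has $I(q\|K)\le I(q^*\|K)+3\eta$. Csiszár's inequality
$$I(q\|K)\ge I(q\|q^*)+I(q^*\|K)$$
[8] gives $I(q\|q^*)\le3\eta$. Hence $\sum q(a,b)P(A\mid a,b)$ decides the instance.

After scaling and shifting, the costs are nonnegative integers polynomial in $N$. A minimum perfect matching in a bipartite graph with such costs can be found by uniform circuits of quasipolynomial size and polylogarithmic depth [10]. Specifically, add each isolating weight function of Lemma 3.7 of that paper at a lower scale than the costs. By its Corollary 3.3, one of them isolates a minimum matching, which the determinant algorithm of its Sec. 2.2 finds. Keep the cheapest perfect matching found.

These circuits can be evaluated in space polylogarithmic in the size of the graph. Our graph has size $2^{\mathrm{poly}(s)}$, and each of its edges and costs can be recomputed in polynomial space. The whole computation is therefore in PSPACE.

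*(2) A permutation that evaluates a formula.* We follow the method of Refs. 5 and 12. Take a quantified 3-CNF formula with $k$ variables. Write its negation $\psi$ as a complete binary tree of depth $D$, with the same gate, AND or OR, throughout each level. The first $k$ levels choose the values of the variables. The remaining $D-k$ levels, logarithmically many, choose a literal occurrence. Repeat clauses and literals as needed to fill the tree.

Fix a 5-cycle $\sigma$. For each gate $\circ\in\{\wedge,\vee\}$ there are $c_0,\dots,c_4\in S_5$ with
$$c_0\sigma^ac_1\sigma^bc_2\sigma^ac_3\sigma^bc_4=\sigma^{a\circ b}\qquad(a,b\in\{0,1\}).$$
For AND, this holds because $\sigma$ is a commutator of two 5-cycles [2] and all 5-cycles are conjugate. For OR, use De Morgan's law and $\sigma^{1-a}=\sigma\gamma\sigma^a\gamma^{-1}$, where $\gamma\sigma\gamma^{-1}=\sigma^{-1}$.

Expand this identity recursively, and move the initial constant to the end. We obtain a product
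$$\prod_{t=0}^{4^D-1}\sigma^{v(t)}g_t$$
conjugate to $\sigma^\psi$. Here $v(t)$ is the value of the leaf selected by the parities of the base-four digits of $t$. The permutation $g_t$ depends only on the length of the final run of 3s in $t$ and on the digit before that run.

Let permutations act on the right, and define
$$\pi(t,a)=(t+1\bmod4^D,\ a\,\sigma^{v(t)}g_t),\qquad a\in\{1,\dots,5\}.$$
If the original formula is true, $\pi$ has five cycles of length $4^D$. If it is false, $\pi$ has a single cycle.

*(3) The network.* Encode $(t,a)$ in $n=2D+3$ bits. Partition the domain of $\pi$ by fixing $a$, the last $D-k$ digits, the digit for the variable of the selected literal, and the final run of 3s with its preceding digit. This gives polynomially many subcubes. On each, $\pi$ only overwrites the fixed coordinates by constants. So the *move* cells $(y,\pi(y))$ form polynomially many rules.

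Delete the rule consisting of the single move from $y_0=(4^D-1,1)$. Add one rule with a *stay* cell $(y,y)$ for every $y\in\{0,1\}^n$.

In a perfect weighting, the moves into and out of $y$ both have weight one minus that of the stay cell at $y$. So move weights are constant along each cycle, and they vanish on the cycle through $y_0$. On every other cycle any constant in $[0,1]$ is feasible, and entropy is maximized at $1/2$.

Let $A$ say that $H$ is a move rule. Then $Q^*(A)=0$ if the formula is false. If it is true,
$$Q^*(A)=\frac{4\cdot4^D\cdot\frac12}{8\cdot4^D}=\frac14.\qquad\square$$

### Proof of Theorem 3.

*(1) Upper bound.* Expand all evidences into tables and run step (1) of the proof of Theorem 1, evaluating sums directly. Both $d$ and $\log B$ are at most $2^{\mathrm{poly}(s)}$, so this takes exponential time.

*(2) A circuit.* Every language in EXP is decided by an alternating machine in polynomial space [7]. We may assume that its tape is binary, that every nonhalting configuration has two moves, and that all branches halt in exponential time. Encode the state, head position, tape and a sufficiently long binary clock as $z\in\{0,1\}^k$. Let $z^0$ be the initial configuration.

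Define a circuit with gates $c=(i,z)$, where the *mode* $i$ has $O(\log k)$ bits.

- In mode $k+1$, the gate is the AND or OR of the two successor configurations, with the clock incremented. If the configuration is halting or invalid, or the clock is full, the gate is constant, with value $1$ just for an accepting state.
- In mode $1\le i\le k$, the gate is an AND whose two inputs are both $(i+1,z')$. Here $z'$ is $z$ with its $i$th bit replaced by $z^0_i$.
- In mode $0$, the gate is an AND whose two inputs are both $(1,z)$.
- In all other modes, the gate is the constant $0$.

The circuit is acyclic. Write $v(c)$ for the value of $c$. Every $v(0,z)$ equals the answer of the machine.

The gates split into polynomially many subcubes, called *types*. On each type the operation is the same, and the inputs $c^1,c^2$ are obtained by overwriting the fixed coordinates by constants. For mode $k+1$, fix the mode, state, head position, scanned bit, and the final run of ones in the clock with its preceding zero. For $1\le i\le k$, fix the mode and $z_i$. Otherwise fix only the mode. In particular, $c\mapsto c^l$ is injective on each type.

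*(3) An exact cover problem.* The *elements* are the gates $c$ and the *ports* $(c,\tau,l,a)$. Here $c$ is any gate, $\tau$ is any nonconstant type, $l\in\{1,2\}$ and $a\in\{0,1\}$.

For a gate $c$ of type $\tau$, and a row $t=(t_0,t_1,t_2)$ of its truth table with output $t_0$, form the set
$$S(c,t)=\{c\}\cup\{(c^l,\tau,l,t_l):l=1,2\}\cup\{(c,\tau',l',1-t_0):\text{all }\tau',l'\}.$$
A constant gate has one row, and the middle part is omitted. Also include the singleton of each port. A *cover* gives nonnegative weights to the sets so that each element receives total weight one.

There is exactly one cover. It gives weight one to $S(c,t)$ when $t$ is the true row of $c$, and weight zero when it is not.

To prove uniqueness, assume this for the inputs of $c$. The true set of $c^l$ then uses all the capacity of the port $(c^l,\tau,l,1-v(c^l))$. So every row of $c$ with a wrong input has weight zero, and the element $c$ forces weight one on the true row. The singleton weights are then determined.

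For existence, consider a port $(c,\tau,l,a)$. It lies in the true set of $c$ only if $a\ne v(c)$. It lies in the true set of a gate reading $c$ only if $a=v(c)$, and by injectivity there is at most one such gate. Thus it is covered at most once, and its singleton supplies any deficit.

*(4) Three strings.* We adapt Karp's reduction to three-dimensional matching [13]. An *incidence* is a pair consisting of a set and one of its elements. Name every element and incidence by a logarithmic-length label followed by a gate name:

- a gate $c$ uses a special label, followed by $c$;
- a port $(c,\tau,l,a)$ uses the label $(\tau,l,a)$, followed by $c$;
- the incidence of that port's singleton uses a separate copy of this label, followed by $c$;
- an incidence of $S(c,t)$ uses a label recording the type, the row and its position in the set, followed by $c$.

Order the incidences of each set cyclically by position, and write $\iota^+$ for the successor of $\iota$. For an incidence $\iota$ with element $e$, create the cells
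$$\mathrm{take}(\iota)=(e,\iota,e),\qquad\mathrm{on}(\iota)=(\iota,e,\iota^+).$$
For every string $y$ whose label is not an element label, create $\mathrm{idle}(y)=(y,y,y)$.

To obtain a constant gap, prefix all these strings with $0$, and call the strings with prefix $1$ *new*. For each $z$, insert all new strings ending in $z$ into the cyclic order of $S((0,z),(1,1,1))$, in a fixed order. Successors now refer to the enlarged cycles. Give each new string $y$ the cells $\mathrm{on}(y)=(y,y,y^+)$ and $\mathrm{idle}(y)$.

There are polynomially many new strings for each $z$. All cells fall into polynomially many rules, each fixing the prefix, the label and, where needed, the coordinates of a type. Let $n$ be the total string length.

Identify cells with their weights. At a string $\iota$ on a cycle, with predecessor $\iota^-$, the conditions for first and third strings are
$$\mathrm{on}(\iota)+\mathrm{idle}(\iota)=1,\qquad\mathrm{on}(\iota^-)+\mathrm{idle}(\iota)=1.$$
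So all on-cells of a set $S$ have a common weight $w_S$. The condition for second strings gives $\mathrm{take}(\iota)=w_S$ at an incidence, and adds nothing at a new string. At an element $e$, all three conditions become $\sum_{S\ni e}w_S=1$. Unused strings have idle weight one.

Perfect weightings therefore correspond bijectively to covers, and $\mathbf S$ is a single point. Call the on-cells of the $2^{n-1}$ new strings *marked*, and let $A$ say that the cell is marked. Every marked cell has weight equal to the machine's answer. Hence $Q^*(A)$ is $1/2$ on acceptance and $0$ on rejection. □

We record two properties of this construction.

**(F1)** There are at most $3\cdot2^n$ cells.

**(F2)** For each $j$, some subfamily of the rules has every string as a $j$th string exactly once.

For (F2), designate one incidence for each element. For a port use its singleton, and for a gate use the set of the first row of its type. Take all idle cells, together with the designated take-cells if $j\in\{1,3\}$, or the designated on-cells if $j=2$.

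### Proof of Theorem 4.

*(1) Acyclic patterns.* Order the blocks as in Definition 3, and put $T^j=Y^j\cap\bigcup_{i<j}Y^i$. We first show that Lemma 1 holds with $\kappa=2^m$.

Draw $X$ from $Q$ and correct its blocks in order. Let $\epsilon_{j-1}$ be the probability that something has changed before step $j$. The current law of $Y^j$ is within distance $2\epsilon_{j-1}+\delta(Q(Y^j),R_j)$ of $R_j$. Its marginal on $T^j$ is already correct, because $T^j$ lies in an earlier block and the evidences are consistent.

A maximal coupling conditional on $T^j$ corrects the block by changing only $Y^j\setminus T^j$. It gives
$$\epsilon_j\le2\epsilon_{j-1}+\tfrac12\delta(Q(Y^j),R_j).$$
The final law is in $\mathbf S$, since $P>0$. Its distance from $Q$ is at most $2\epsilon_m\le2^me(Q)$.

Take a sufficiently small constant $\eta$. Then $B$ is polynomial in $s$, and we apply the Frank–Wolfe method on the box $\|\theta\|_\infty\le B$. Starting from $\theta^0=0$, put
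$$\theta^{t+1}=(1-\gamma)\theta^t+\gamma B\sigma^t,\qquad\gamma=\frac{\eta}{2m^2B^2}.$$
Here $\sigma^t_j(y)\in\{-1,1\}$ is the sign of an estimate of $R_j(y)-Q_{\theta^t}(Y^j=y)$ with error at most $\eta/(2Bd)$.

These differences are the coordinates of $-\nabla f(\theta^t)$. So $B\sigma^t$ minimizes the linearization of $f$ on the box to within $\eta$. The second derivative of $f$ in direction $v$ is a variance, and is at most $m^2\|v\|_\infty^2$. The excess $g_t$ of $f(\theta^t)$ over its minimum on the box therefore satisfies
$$g_{t+1}\le(1-\gamma)g_t+\gamma\eta+2\gamma^2m^2B^2=(1-\gamma)g_t+2\gamma\eta.$$
Since $g_0\le L$, after $\lceil\gamma^{-1}\ln(L/\eta)\rceil$ steps we have $g_t\le3\eta$. Thus $I(Q^*\|Q_{\theta^t})\le4\eta$.

Each coordinate of $\theta^t$ has polynomially many bits. It can be computed by a polynomial-space summation that recomputes coordinates of $\theta^{t-1}$ on demand. The recursion has polynomial depth, so the problem is in PSPACE.

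If $P$ is uniform, $Q^*$ is $\prod_jR_j(Y^j\setminus T^j\mid T^j)$ times the uniform law on the remaining variables. Indeed, this distribution is feasible, and it maximizes entropy because conditioning cannot increase entropy. For tree evidences it can be sampled block by block in polynomial time. This proves (a).

*(2) The triangle.* Membership in EXP follows from Theorem 3. For hardness we use a three-valued gadget of the kind introduced by De Loera and Onn [9]. Take the network of Theorem 3, index its three strings by $\mathbb Z_3$, and let $C$ be its number of cells.

The group $U$ names a cell, by its rule and its free bits padded with zeros. The group $V=(J,y)$ consists of $J\in\mathbb Z_3$ and a string $y$. The group $W$ is one variable in $\mathbb Z_3$. The prior is uniform on all their instantiations.

To define the evidences, choose a cell $U$ and an index $J$ uniformly and independently, and let $y$ be the $J$th string of $U$.

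- $R_{UV}$ is the resulting law of $(U,V)$.
- $R_{UW}$ makes $W$ uniform and independent of $U$.
- $R_{VW}$ is the law of $(V,W)$ obtained by setting $W=J$ if the rule of $U$ belongs to the $J$th subfamily in (F2), and $W=J+1$ otherwise.

Each is a marginal of a tree. The root holds the rule, $J$ and $W$, and there is one child for each bit position, with leaves copying out the required variables. By (F2),
$$R_{VW}((j,y),j)=\frac1{3C},\qquad R_{VW}((j,y),j+2)=0.$$

Suppose $Q$ has these three marginals. For a cell $c$, consider the matrix with entries $3C\,Q(U=c,J=j,W=w)$. Its row and column sums are one, and it vanishes unless $w\in\{j,j+1\}$. Hence its three diagonal entries have a common value $x(c)$. The value of $R_{VW}((j,y),j)$ then says precisely that $x$ is a perfect weighting.

Conversely, a perfect weighting defines such a $Q$, with entries $x(c)$ on the diagonal and $1-x(c)$ at $w=j+1$. So $Q$ exists and is unique.

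Let $A$ say that $U$ is marked and $W=J$. Then $Q(A)=0$ on rejection. On acceptance, $Q(A)=2^{n-1}/C\ge1/6$ by (F1).

*(3) Other cyclic patterns.* Join two vertices of $\mathcal H$ when they share an edge. By Ref. 3, $\mathcal H$ is acyclic exactly when this graph is chordal and each of its cliques lies in an edge. A cyclic $\mathcal H$ therefore has one of the following:

- an induced cycle on $k\ge4$ vertices;
- a minimal clique contained in no edge, on $k\ge3$ vertices.

The maximal intersections of edges with these $k$ vertices are the consecutive pairs in the first case, and all subsets of size $k-1$ in the second. Assign the groups $U,V,W_1,\dots,W_{k-2}$ to these vertices, in cyclic order in the first case. Each $W_i$ takes values in $\mathbb Z_3$.

For the cycle, prescribe $R_{UV}$ on $(U,V)$, $R_{VW}$ on $(V,W_1)$, and $R_{UW}$ on $(U,W_{k-2})$. Prescribe that consecutive $W_i$ are equal and uniform, and put $W=W_1$.

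For the clique, put $W=\sum_iW_i$. On the subset omitting $U$, prescribe $R_{VW}$ with a uniformly random decomposition of $W$. On the subset omitting $V$, do the same with $R_{UW}$. On a subset omitting $W_i$, prescribe $R_{UV}$ with the other summands independent and uniform.

In both cases, smaller intersections receive marginals of these evidences. Every other vertex receives a dummy variable, which each evidence containing it fixes to zero. All evidences remain marginals of trees, since the $W_i$ can be stored in the root.

The solution of the triangle extends to a member of $\mathbf S$, by copying or randomly decomposing $W$. Conversely, every member of $\mathbf S$ induces a law of $(U,V,W)$ that solves the triangle. The probability of $A$ is therefore the same as in step (2), which proves (b). □
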